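# The Minimax Regret of Q-function Reuse with Arbitrary Errors at Unknown Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A transferred $Q$-function can make regret independent of the size of the state space. Tkachuk, Ganapathi Subramanian and Taylor proved this for a table with one wrong entry, which is optimistic, known to the agent, and located at the first step. Golowich and Moitra allowed unknown locations, provided that the value of an optimal action is never underestimated. We remove this condition as well. Suppose that $m$ unknown entries are arbitrary and the rest are accurate to within $\epsilon\le1$. With $A$ actions, horizon $H$ and $T$ steps in total, we show that the minimax regret over all finite state spaces is

$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{m\,A^{\min\{m,H\}}HT}+\epsilon T\Big\}\Big).$$

The exponential factor is caused only by consecutive underestimates. Overestimates and isolated underestimates have a polynomial cost.

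## 1 Introduction

An agent that learns a tabular task from scratch pays for every state. With $S$ states, $A$ actions, horizon $H$ and $T$ steps, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{H^2SAT}\})$ [8, 15]. Transfer learning tries to avoid this cost. In $Q$-function reuse, the agent starts the target task with a table $\widetilde Q$ learned on a source task.

Tkachuk, Ganapathi Subramanian and Taylor [14] studied a table that equals the optimal $Q$-function $Q^*$ except at one known first-step entry, which is set to $H$. They proved regret $O(\sqrt{H^2T\log(K/p)})$ over $K$ episodes, with probability $1-p$. They left open the cases of several wrong entries, approximately correct entries, and unknown locations.

The closest later work is by Golowich and Moitra [5]. They call $\widetilde Q$ a *distillation* if, at every state and step, it does not underestimate the optimal action. For distillations they obtain regret $\widetilde O(\sqrt{H^5T|\mathcal F|})$, where $\mathcal F$ is a set of misleadingly large entries. They also treat approximate distillations and prove gap-dependent bounds. One substantially underestimated entry can violate their condition, and their guarantee then grows polynomially with $SA$. Related work on reward shaping [6] and value envelopes [12] uses bounds on the optimal values that are valid everywhere.

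The table can also be used just as a policy. Jia et al. [7] give PAC bounds for classes of policies that deviate from a fixed policy at a few states. Their complexity measure grows like $H^m$ for a fixed number $m$ of deviations. Counting wrong predictions, without restricting their sign or size, is the error model used by Banerjee et al. [2] for deterministic graph search.

Underestimates are natural in transfer, since they appear whenever the target task offers something better than the source task did. This leads to our question.

> **What is the best possible regret when a reused $Q$-function is wrong at $m$ entries, and nothing is known about the locations, signs or sizes of the errors?**

We answer it up to logarithmic factors, for all $m$, $A$, $H$ and $K$. Dropping optimism has a price, but the price depends on $A$ and not on $S$. For example, one arbitrary error gives minimax regret $\widetilde\Theta(\sqrt{AHT})$ when $K\ge A$. Our upper bounds contain no $S$, even inside a logarithm, and they cover all three extensions proposed in [14].

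## 2 Preliminaries

We use the episodic model MDP$(\mathcal S,\mathcal A,H,\mathbb P,r)$ of [8, 14]. The state and action sets are finite, and $A=|\mathcal A|\ge2$. The transitions $\mathbb P_h(\cdot\mid x,a)$ and the deterministic rewards $r_h(x,a)\in[0,1]$ are unknown. There are $K$ episodes, and $T=KH$. The optimal values satisfy

$$Q_h^*=r_h+\mathbb P_hV^*_{h+1},\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad V^*_{H+1}=0.$$

The state and action at step $h$ of episode $k$ are $x_h^k$ and $a_h^k$. The initial state may depend arbitrarily on earlier episodes. The policy $\pi^k$ may be randomized and history-dependent. We write $R^k$ for the total reward of episode $k$, and $V_1^{\pi^k}(x_1^k)$ for its expectation given the past and $x_1^k$. Then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

An *entry* is a triple $z=(x,a,h)$, and $Q(z)$ means $Q_h(x,a)$. The agent receives a table with $0\le\widetilde Q_h\le H-h+1$. For a tolerance $\epsilon\ge0$, we classify its errors as follows.

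- A pair $(x,h)$ is **low** if $\widetilde Q_h(x,a)<V_h^*(x)-\epsilon$ for every optimal action $a$.
- An entry $z=(x,a,h)$ is **high** if $\widetilde Q(z)>Q^*(z)+\epsilon$ and, in addition, either $(x,h)$ is low or $\widetilde Q(z)\ge V_h^*(x)-\epsilon$.
- Given a deterministic optimal policy $\pi^*$, a **chain** is a sequence of low pairs at consecutive steps, each reached from the previous one with positive probability under $\pi^*$.

The table is **$(m,u,d,\epsilon)$-accurate** if there are at most $m$ high entries and low pairs in total, at most $u$ low pairs, and, for some $\pi^*$, no chain of more than $d$ pairs. We always take $m\ge1$, and either $u=d=0$ or $u,d\ge1$.

In particular, suppose that at most $m$ entries are wrong by more than $\epsilon$, and that at most $u$ of these are underestimates. Then the table is $(m,u,\min\{u,H\},\epsilon)$-accurate.

We use Ville's inequality: with probability at least $1-e^{-t}$, a nonnegative supermartingale started at $1$ never exceeds $e^t$. Together with Hoeffding's lemma it gives the following. Let $\xi_1,\xi_2,\dots$ be adapted, each with conditional mean at most $0$ and conditional range of length at most $\sigma$. For fixed $\theta>0$, with probability at least $1-e^{-t}$,

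$$\sum_{i\le n}\xi_i\le\frac{\theta\sigma^2n}{8}+\frac t\theta\qquad\text{for all }n.\tag{1}$$

If there are at most $n_0$ terms, optimizing $\theta$ gives

$$\sum_{i\le n}\xi_i\le\sigma\sqrt{n_0t/2}\qquad\text{for all }n\le n_0.\tag{2}$$

Both bounds apply to a subsequence if each term is selected before it is revealed.

## 3 Results

We first describe our algorithm, *Patched $Q$-learning*, and then state the guarantees.

An ordinary update copies an underestimate backwards into entries that were correct. Our algorithm therefore tries to walk through low states before it reads the table again. Which states to walk through, and with which actions, is learned by exponential weights.

**Parameters.** The algorithm is given $u$, $d$, $K$ and $p$. It works in *runs*, each with a guess $\hat m$ of $m$. Let $\iota=\log(32T^2/p)$. A run uses

$$L=\min\{\hat m,H\},\quad B=2H\iota\sqrt{\hat m(u+3)A^dK},\quad \beta=\frac BK,\quad\lambda=\frac{B}{\hat m\iota},\quad\eta=\frac{\beta}{4HA^d}.\tag{3}$$

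Episodes and statistics are counted from the start of the run. The table in episode $k$ is $Q^k$, with $V_h^k(x)=\max_aQ_h^k(x,a)$ and $V_{H+1}^k=0$.

**Segments.** When consulted at a state, an *expert* recommends either an action or "stop". To *follow* an expert is to take its actions until it says stop, it has supplied $d$ actions, or the episode ends.

Each episode begins with an *opening segment*, possibly empty, in which the agent follows an expert from $x_1^k$. The rest of the episode consists of *regular segments*, each starting where the previous segment ended. A regular segment starting at $(x,h)$ first takes an action $a$ that is greedy for $Q^k$. The entry $z=(x,a,h)$ is its *head*.

Every step $h$ is either *passive* or *active*, and a regular segment inherits the label of its head's step. A passive segment ends at the next state. An active segment follows an expert from the next state.

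If a segment $s$ ends at $(x',h')$, its *return* and, if it is regular, its *deficit* are

$$G_s=(\text{rewards collected in }s)+V^k_{h'}(x'),\qquad D_s=Q^k(z)-G_s.$$

**Table update.** Let $G_1,\dots,G_t$ be the returns of the active segments with head $z$ so far. The update is

$$Q(z)\leftarrow\min\Big\{Q(z),\ \min_{1\le n\le t}\Big[\frac1n\sum_{i=t-n+1}^tG_i+\beta+\frac\lambda n\Big]\Big\}.\tag{4}$$

Thus $0\le Q^k\le\widetilde Q$, and every return lies in $[0,H]$.

**Activation.** For a passive step, consider the collection of all its segments and, for each head, the collection of its segments with that head. If one of these collections has $n$ segments and total deficit above $\beta n+\lambda$, the step becomes active for the rest of the run.

**Experts.** A *patch* is a list of at most $u$ triples $(j,h,a)\in[K]\times[H]\times\mathcal A$. At step $h$ of episode $k$, it recommends the action of its first triple $(j,h,a)$ with $j\le k$ and $x_h^j=x_h^k$. If there is no such triple, it says stop. Patches name states by the times at which they are seen, so there are at most $(AT+1)^u$ patches, whatever $S$ is.

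One *learner* supplies experts for the opening segments. Its experts are the patches. They have uniform initial weights and are always *awake*.

Each step $h$ has its own learner for its active segments. An expert of this learner is a patch together with a *selector* of one of two kinds.

- A *date* $j\in[K]$ is awake in episode $k$ if $j\le k$ and $(x_h^j,a_h^j)=(x_h^k,a_h^k)$.
- An *exclusion set* $E\subseteq\mathcal S\times\mathcal A$ is awake if $(x_h^k,a_h^k)\notin E$.

The initial weights are the law of a uniform patch and an independent selector. With probability $1/2$ the selector is a uniform date. Otherwise it is an exclusion set containing each pair independently with probability $1/(K+1)$.

A *round* of a learner is a segment for which it supplies the expert. It draws an awake expert with probability proportional to weight. Afterwards, let $P$ be the probability, under this draw, of the experts that agree with every recommendation followed in the segment. Let $\ell=1-G_s/H$. The learner then

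$$\text{multiplies the weights of the agreeing awake experts by }\frac{P}{P+\eta\ell},\tag{5}$$

and rescales the awake weights to restore their previous total.

> **Algorithm 1: Patched $Q$-learning**
>
> 1. Set $\hat m\leftarrow1$.
> 2. Start a run. Set $Q\leftarrow\widetilde Q$, make all steps passive, and reset all learners and statistics.
> 3. Until $K$ episodes have been played overall:
>    - Play an episode, segment by segment.
>    - Apply (5) for each learner used, and (4) to each head of an active segment.
>    - Apply the activation test to every passive step.
>    - If the total deficit of the run exceeds $39LB$, set $\hat m\leftarrow4\hat m$ and go to line 2.

**Theorem 1 (Unknown locations).** *There is an absolute constant $c_0$ such that, for every $p\in(0,1)$ and every $(m,u,d,\epsilon)$-accurate table, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le c_0\Big(\min\{m,H\}\,\iota\sqrt{m(u+1)A^dHT}+\epsilon T\Big)$$

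*with probability at least $1-p$. The algorithm does not need to know $m$ or $\epsilon$.*

For isolated underestimates we have $d=1$, so the bound is polynomial in the number of errors.

For a distillation we may take $u=d=\epsilon=0$, and the bound depends on neither $S$ nor $A$. The set $\mathcal F$ of [5] consists of the entries with $\widetilde Q>V^*$ and the suboptimal entries with $\widetilde Q\ge V^*$, so it contains every high entry. For nonempty $\mathcal F$ we therefore get $\widetilde O(\sqrt{H^3T|\mathcal F|})$, which improves the worst-case bound of [5] by a factor of $H$.

If the errors are confined to known steps, one learner is enough.

**Theorem 2 (Known steps).** *Suppose that at most $m$ entries are wrong by more than $\epsilon$, all at steps in a nonempty set $J$, and that the agent knows $m$ and $J$. Let $\Lambda=m\log(1+|J|AK)+2\log(3/p)$. There is an algorithm that, with probability at least $1-p$, satisfies*

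$$\mathrm{Regret}(K)\le4\sqrt{\Lambda A^{|J|}HT}+2\epsilon T.$$

In the setting of [14], the two actions with the largest table values always include an optimal action. Keeping only these two and taking $J=\{1\}$ gives regret $O(\sqrt{HT\log(2K/p)})$. This improves the theorem of [14] by a factor of $\sqrt H$.

**Theorem 3 (Lower bound).** *Let $b,c,d\ge1$ be integers, let $j=\lceil\log_Ab\rceil$, and suppose $j+d\le H$. For every algorithm there are an MDP with i.i.d. initial states and a table, exact except for at most $cd$ underestimates and $2c(b-1)$ overestimates, such that*

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{H-j-d+1}{64}\,\min\big\{K,\sqrt{bcA^dK}\big\}.$$

Together, these theorems answer the question in the introduction.

**Corollary 4 (Minimax regret).** *Let $m,H,K\ge1$, $A\ge2$ and $\epsilon\in[0,1]$. Over all finite MDPs with $A$ actions and horizon $H$, and all tables with at most $m$ entries wrong by more than $\epsilon$, the minimax expected regret is*

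$$\min\Big\{T,\ \sqrt{mA^{\min\{m,H\}}HT}+\epsilon T\Big\}$$

*up to absolute constants and fixed powers of $\log(2T)$.*

Algorithm 1 can be run with $(AT)^{u+O(1)}$ arithmetic operations, and it reads the table only at visited states. The exclusion sets need not be enumerated. For a fixed patch, the weight of $E$ is its initial weight times one factor for each observed head outside $E$. Sums over $E$ therefore factor into at most $K$ terms.

## 4 Proof for Patched Q-learning

Several ingredients come from earlier work. The learner combines EXP4 [1], importance weighting of trajectories [9], and sleeping experts [4]. Update (5) is a form of implicit exploration [11]. Indexing experts by times is in the spirit of [3], following a patch is an option in the sense of [13], and the geometric blocks in Lemma 4.4 resemble the stages of [16]. Theorem 2 follows quickly from these tools. The main work, in Lemmas 4.2–4.4, is to show that a table with errors of both signs can still be used for bootstrapping and for finding the steps that need repair.

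Fix one run and condition on the history before it. Until the proof of Theorem 1, assume $B<HK$. Then (3) gives

$$\eta\le1,\qquad A^d\le K,\qquad\beta=4\eta HA^d,\qquad\lambda=\frac{H(u+3)\iota}{\eta}\ge H.\tag{6}$$

In particular, there are at most $e^{u\iota}$ patches. Note also that $\iota\ge\max\{3,2\log K\}$.

Let $G_0^k$ be the return of the opening segment. Heads are greedy, so the table values telescope along an episode:

$$R^k=G_0^k-\sum_{s\text{ regular in episode }k}D_s.\tag{7}$$

One segment adds at most $H$ to a total deficit. Hence every collection of $n$ passive segments examined by the activation test always has

$$\text{total deficit}\le\beta n+\lambda+H.\tag{8}$$

All bounds below hold simultaneously after every episode of the run.

### Proof Details

The first lemma compares a learner with a fixed rule. The rule need not be an expert. It is enough that, in hindsight, some experts behaved like it.

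**Lemma 4.1 (Learner).** *Consider a learner using (5) with $\eta\le1$. Suppose the string of actions supplied in a round always belongs to a fixed set of at most $C$ strings. Fix a rule $o$ mapping states and steps to recommendations. Let $G_k$ be the return of round $k$, and let $g_k$ be its conditional expected return if $o$ were followed. Suppose some rounds are marked, each before its expert is drawn.*

*With probability at least $1-2e^{-t}$, the following holds at all times. Let $I$ be the set of marked rounds so far. Suppose experts of total initial weight at least $w$ were awake exactly in the rounds of $I$, and agreed with $o$ at every consultation in those rounds. Then*

$$\sum_{k\in I}(g_k-G_k)\le2\eta CH|I|+\frac H\eta\Big(\log\frac1w+2t\Big).$$

*Proof.* Condition on the history before the expert is drawn and before any transition of the round. An outcome $\omega$ consists of the states and recommendations in the round. Its probability is $P(\omega)\kappa(\omega)$, where $\kappa(\omega)$ is the product of its transition probabilities. For a fixed action string, the values $\kappa(\omega)$ sum to at most $1$.

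Let $\chi_k$ indicate that $o$ agrees with all recommendations followed in round $k$. On the outcomes with $\chi_k=1$, $\kappa$ is the law obtained by following $o$. Therefore

$$\mathbb E\Big[\frac1{P_k}\Big]\le C,\qquad\mathbb E\Big[\frac{\chi_k\ell_k}{P_k}\Big]\le1-\frac{g_k}H.$$

Put $X_k=\eta/(P_k+\eta)\in[0,1]$. Then $\mathbb E e^{X_k}\le1+2\mathbb EX_k\le e^{2\eta C}$. Also $\mathbb E[1+\eta\chi_k\ell_k/P_k]\le e^{\eta(1-g_k/H)}$. Two applications of Ville's inequality give, at all times,

$$\sum_IX_k\le2\eta C|I|+t,\qquad\sum_I\log\Big(1+\frac{\eta\chi_k\ell_k}{P_k}\Big)\le\eta\sum_I\Big(1-\frac{g_k}H\Big)+t.\tag{9}$$

The rest of the argument is deterministic. The rescaling after (5) divides the awake weights by

$$Z_k=1-\frac{\eta\ell_kP_k}{P_k+\eta\ell_k},\qquad\text{and}\qquad-\log Z_k\ge1-Z_k\ge\eta\ell_k-\eta X_k.$$

The experts in the statement are divided by $Z_k(1+\eta\chi_k\ell_k/P_k)$ in each marked round, and are unchanged in other rounds. Their total weight never exceeds $1$. Taking logarithms,

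$$\eta\sum_I\ell_k\le\log\frac1w+\sum_I\log\Big(1+\frac{\eta\chi_k\ell_k}{P_k}\Big)+\eta\sum_IX_k.$$

Substitute (9) and $\ell_k=1-G_k/H$, and multiply by $H/\eta$. ∎

We next show that underestimates do not spread.

**Lemma 4.2 (No new underestimates).** *Outside an event of probability $6Te^{-\iota}$, the following hold.*

*(a) For all $k$ and $z$, $Q^k(z)\ge\min\{\widetilde Q(z),Q^*(z)-\epsilon\}$. Consequently $V_h^k(x)\ge V_h^*(x)-\epsilon$ whenever $(x,h)$ is not low, and $Q^k(z)\le Q^*(z)+\epsilon$ for every greedy entry $z$ that is not high.*

*(b) For all $n$, $\sum_{k\le n}\big(V_1^*(x_1^k)-G_0^k\big)\le2B+\epsilon n$.*

*(c) Suppose $\hat m\ge m$. At each step, if there have been $n$ active segments whose heads are not high, their total deficit is at most $(\beta+2\epsilon)n+\hat m\lambda$.*

*Proof.* Let $o$ recommend $\pi^*$ at low pairs and stop elsewhere. At any time, consider the patch that lists the first visit to each low pair visited so far, together with its $\pi^*$-action. This patch agrees with $o$ at all consultations so far, including those first visits.

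We apply Lemma 4.1 with $t=\iota$ and $C=2A^d\ge\sum_{i=0}^dA^i$, using three kinds of marking.

1. Mark all opening rounds. Here $w\ge e^{-u\iota}$.
2. For a step and a date, mark the rounds in which that date is awake. Here $w\ge e^{-u\iota}/(2K)\ge e^{-(u+1)\iota}$.
3. For a step, mark the rounds whose head is not high. Use all exclusion sets that, among the at most $K$ heads seen, contain exactly the high ones. Here
$$w\ge\tfrac12e^{-u\iota}(K+1)^{-m}\Big(1-\frac1{K+1}\Big)^K\ge e^{-(u+m)\iota}.$$

There are $1+T+H\le3T$ applications. By (6) and $u+m+2\le m(u+3)$,

$$\sum_I(g_k-G_k)\le\begin{cases}\beta|I|+\lambda&\text{for kinds 1 and 2},\\ \beta|I|+m\lambda&\text{for kind 3}.\end{cases}\tag{10}$$

We first check that the two consequences in (a) follow from its first inequality. The bound on $V^k$ follows from the definition of a low pair. For the other, suppose a greedy entry $z=(x,a,h)$ is not high and has $Q^k(z)>Q^*(z)+\epsilon$. Then $\widetilde Q(z)>Q^*(z)+\epsilon$, so $(x,h)$ is not low and
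$$\widetilde Q(z)<V_h^*(x)-\epsilon\le V_h^k(x)=Q^k(z).$$
This contradicts $Q^k\le\widetilde Q$.

We prove the first inequality by induction on $k$. It holds for $k=1$. Suppose it holds through episode $k$. No chain has more than $d$ pairs, so a segment following $o$ almost surely ends at a pair that is not low, or at step $H+1$. Every action supplied by $o$ is optimal. The Bellman equations then give, through episode $k$,

$$g_k\ge Q^*(z)-\epsilon\ \text{ for a round with head }z,\qquad g_k\ge V_1^*(x_1^k)-\epsilon\ \text{ for an opening round}.\tag{11}$$

The last $n$ active segments with head $z$ form a marked set of kind 2, whose date is the episode of the earliest one. By (10) and (11), their average return is at least $Q^*(z)-\epsilon-\beta-\lambda/n$. So every bracket in (4) is at least $Q^*(z)-\epsilon$. This completes the induction.

Part (b) follows from (10) and (11), since $\beta K+\lambda\le2B$. For (c), parts (a) and (11) give $D_s\le g_k-G_k+2\epsilon$ when the head is not high. Now use (10). ∎

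If $\epsilon\le\beta/4$, call step $h$ *clean* when it has no high entry and step $h+1$ has no low pair. If $\epsilon>\beta/4$, no step is clean. Let $N$ be the number of steps that are not clean.

**Lemma 4.3 (Clean steps).** *Outside a further event of probability $3Te^{-\iota}$, no clean step becomes active, and the segments with heads at clean steps have total deficit at most $(N+1)B+2\epsilon T$.*

*Proof.* Consider a passive segment at a clean step $h$, with head $(x,a,h)$ and next state $x'$. Lemma 4.2(a) gives

$$D_s\le\zeta_s+2\epsilon,\qquad\zeta_s=[\mathbb P_hV_{h+1}^*](x,a)-V_{h+1}^*(x').\tag{12}$$

The variable $\zeta_s$ has conditional mean $0$ and range of length at most $H$. For each clean step, apply (1) with $\theta=\eta/H$ and $t=\iota$ to all its passive segments. Apply it also, for each $i\le K$, to those with the $i$-th distinct head to appear. These are at most $2T$ applications. Each of these collections, when it has $n$ segments, has total deficit at most

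$$\eta Hn/8+H\iota/\eta+2\epsilon n\le\beta n+\lambda.$$

So the step is never activated.

Let $F_k$ be the total deficit at clean steps in episode $k$. Set $F_k=0$ instead if, at the start of that episode, Lemma 4.2(a) fails or a clean step is active. By (12), the conditional mean of $F_k$ is at most $2\epsilon H$.

By (7), all the deficits of an episode sum to a number in $[-H,H]$. At most $N$ of them belong to steps that are not clean, and each lies in $[-H,H]$. Hence $|F_k|\le(N+1)H$. Applying (2) to $F_k-2\epsilon H$ gives

$$\sum_kF_k\le2\epsilon T+(N+1)H\sqrt{2K\iota}\le2\epsilon T+(N+1)B.\qquad∎$$

It remains to control the high entries.

**Lemma 4.4 (High entries).** *Suppose $\hat m\ge m$. Outside a further event of probability $e^{-\iota}$, the active segments with high heads have total deficit at most $15LB+4\epsilon T$.*

*Proof.* For a regular segment $s$ with head $z$ in episode $k$, put
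$$y_s=\max\{0,\ Q^k(z)-Q^*(z)-\epsilon\}.$$
By Lemma 4.2(a), $y_s=0$ unless $z$ is high, and $Q^k(z)\ge Q^*(z)-\epsilon$ if $z$ is high.

For a high entry $z$, let $n_z$ count all segments with head $z$, active or passive, and let $Y_z$ be the sum of their $y_s$. Put $Y=\sum_zY_z$. High entries occupy at most $L$ steps, so $\sum_zn_z\le LK$.

*Bounding the deficits in terms of $Y$.* Fix a high entry $z$. Let $q_1\ge\dots\ge q_n$ be its table values at its active segments, and let $G_1,\dots,G_n$ be their returns. For $j\le i$,

$$\sum_{t=j}^i(q_t-G_t)\le(i-j)(q_j-q_i)+\beta(i-j)+\lambda+H.\tag{13}$$

Indeed, (4) gives $\sum_{t=j}^{i-1}G_t\ge(i-j)(q_i-\beta)-\lambda$, and the term $t=i$ is at most $H$.

Partition $\{1,\dots,n\}$ into blocks according to the value of $\lfloor\log t/\log(1+\frac1{2L})\rfloor$. There are at most $1+4L\log K\le1+2L\iota$ blocks. Each block $\{j,\dots,i\}$ has $i-j\le j/(2L)$. Therefore

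$$\sum_{\text{blocks}}(i-j)(q_j-q_i)\le\frac1{2L}\sum_{t<n}t(q_t-q_{t+1})=\frac1{2L}\sum_{t\le n}(q_t-q_n)\le\frac{Y_z+2\epsilon n_z}{2L}.$$

Sum (13) over the blocks, and use (8) for the passive segments with head $z$. Note that $(2+2L\iota)(\lambda+H)\le6L\iota\lambda$. It follows that both the active deficit of $z$ and its total deficit are at most

$$\Psi_z:=\Big(\beta+\frac\epsilon L\Big)n_z+6L\iota\lambda+\frac{Y_z}{2L}.$$

Summing over the at most $\hat m$ high entries,

$$\Psi:=\sum_z\Psi_z\le7LB+\epsilon K+\frac Y{2L}.\tag{14}$$

*Bounding $Y$ in terms of the deficits.* Let $s$ have high head $z$ and end at $(x',h')$. Define

$$\xi_s=(\text{rewards collected in }s)+V_{h'}^*(x')-Q^*(z).$$

By the Bellman equations and optional stopping, $\xi_s$ has conditional mean at most $0$. Its range has length at most $H$.

Let $s^+$ be the next segment of the episode, with $y_{s^+}=0$ if there is none. Its head is greedy, so $(V^k_{h'}-V^*_{h'})(x')\le y_{s^+}+\epsilon$. Hence

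$$y_s\le Q^k(z)-Q^*(z)+\epsilon\le D_s+\xi_s+y_{s^+}+2\epsilon.\tag{15}$$

Let $\rho_s\in[L]$ count the steps that contain a high entry and are no later than the head of $s$. If $s^+$ has a high head, then $\rho_s\le\rho_{s^+}-1$. Multiply (15) by $\rho_s$ and sum over the segments with high heads. Each segment is the successor of at most one other, so the terms $\rho_sy_{s^+}$ sum to at most $\sum_s(\rho_s-1)y_s$. We obtain

$$Y\le\sum_s\rho_s(D_s+\xi_s+2\epsilon).$$

Since $\rho_s$ depends only on the head, $\sum_s\rho_sD_s\le L\Psi$. By (2), $\sum_s\rho_s\xi_s\le LH\sqrt{LK\iota/2}\le LB$. Thus
$$Y\le L\Psi+LB+2\epsilon L^2K.$$
Substituting into (14) and rearranging gives $\Psi\le15LB+4\epsilon LK\le15LB+4\epsilon T$. ∎

We can now prove the upper bounds.

*Proof of Theorem 1.* There are at most $K$ runs. So, outside an event of probability $10T^2e^{-\iota}$, Lemmas 4.2–4.4 hold in every run with $B<HK$.

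Consider such a run with $\hat m\ge m$. At a step that is not clean, take the passive segments together with the active segments whose heads are not high. By (8) and Lemma 4.2(c), their total deficit is at most

$$(\beta+2\epsilon)K+3\hat m\lambda\le2B+2\epsilon K.$$

Every other regular segment is covered by exactly one of Lemmas 4.3 and 4.4. The total deficit is therefore at most $(3N+16L)B+8\epsilon T$.

If $\epsilon\le\beta/4$, then $N\le\min\{m,H\}\le L$. Otherwise $NB=H\beta K<4\epsilon T$. In both cases,

$$\text{total deficit}\le19LB+20\epsilon T.$$

Write $\Phi(\hat m)$ for the value of $LB$ at guess $\hat m$. We have shown that a run with $B<HK$, $\hat m\ge m$ and $\Phi(\hat m)\ge\epsilon T$ is never restarted. A run with $B\ge HK$ is never restarted either, because (7) bounds its total deficit by $HK$.

Quadrupling $\hat m$ multiplies $\Phi$ by a factor between $2$ and $8$. Hence the last run has $\Phi\le8\max\{\Phi(m),\epsilon T\}$, and the values of $\Phi$ over all runs sum to at most twice this.

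Now take any run, and let $n$ be its number of episodes. If $B<HK$, then (7), Lemma 4.2(b) and the restart rule give

$$\sum_{k\le n}\big(V_1^*(x_1^k)-R^k\big)\le2B+\epsilon n+39LB+H\le42\Phi(\hat m)+\epsilon n.$$

This does not require $\hat m\ge m$. If $B\ge HK$, the final bound is trivial.

Finally, (2) gives $\sum_{k=1}^K\big(R^k-V_1^{\pi^k}(x_1^k)\big)\le H\sqrt{K\iota/2}$ outside an event of probability $e^{-\iota}$. Summing over runs,

$$\mathrm{Regret}(K)\le672\max\{\Phi(m),\epsilon T\}+\epsilon K+H\sqrt{K\iota/2}.$$

The total failure probability is at most $11T^2e^{-\iota}\le p$. Substituting (3) proves the theorem. ∎

*Proof of Theorem 2.* Let $\eta=\sqrt{\Lambda/(A^{|J|}K)}$. If $\eta>1$, the bound exceeds $T$, so assume $\eta\le1$.

Use one learner whose rounds are whole episodes, with return $G_k=R^k$. Its experts are the patches with at most $m$ triples, all at steps in $J$. They have uniform weights and are always awake. Fix a greedy policy for $\widetilde Q$. The agent plays it outside $J$, and at steps in $J$ the recommendation "stop" is replaced by its action. There are at most $(1+|J|AK)^m$ experts and $C=A^{|J|}$ action strings.

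Let $o$ play optimally at the at most $m$ pairs containing an error larger than $\epsilon$, and greedily elsewhere. Each of its actions has $Q^*\ge V^*-2\epsilon$, so $g_k\ge V_1^*(x_1^k)-2\epsilon H$. The patch listing the first visits to those pairs agrees with $o$. Lemma 4.1, with all rounds marked and $t=\log(3/p)$, gives

$$\sum_k(g_k-R^k)\le3H\sqrt{\Lambda A^{|J|}K}.$$

By (2), replacing $R^k$ by its conditional mean adds at most $H\sqrt{Kt/2}\le H\sqrt{\Lambda K}$. The total failure probability is at most $p$. ∎

## 5 Proof of the Lower Bound and the Minimax Rate

The construction starts from the familiar tree with a hidden rewarding leaf (see, for example, [10]). We place many trees behind a random context and hide a reward in only one of them. The table is then almost entirely correct, and searching is as costly as not searching.

*Proof of Theorem 3.* Put
$$W=H-j-d+1,\qquad N=8\Big\lceil\sqrt{K/(bcA^d)}\Big\rceil.$$
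Let $\mathcal V$ consist of the first $b$ words of $\mathcal A^j$ in lexicographic order. Fix a *safe word* $w_0\in\mathcal A^d$.

*The MDP.* There are $c$ copies of one game, and each episode starts in a uniformly random copy $i$.

1. The first $j$ actions spell a word $v$.
2. A context $n\in[N]$ is drawn uniformly. If $j=0$, it is part of the initial state.
3. The next $d$ actions spell a word $w$.

Through step $j+d$, the state records the copy, the actions so far, and the context once it is drawn. Each copy has an independent uniform *secret*

$$(v_i,n_i,w_i)\in\mathcal V\times[N]\times(\mathcal A^d\setminus\{w_0\}).$$

Rewards before step $j+d$ are $0$. At step $j+d$ the reward is $1/2$ if $w=w_0$, it is $1$ if $(v,n,w)$ is the secret, and it is $0$ otherwise. The process then enters one of three absorbing states, which repeats that reward until the end. The total reward is thus $W/2$, $W$ or $0$. Unreachable state-step pairs lead to the zero state with reward $0$.

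*The table.* The table is exact at absorbing states and unreachable pairs. Elsewhere it is defined as follows, where prefixes include the current action.

- At steps $j+1,\dots,j+d$, it equals $W/2$ on prefixes of $w_0$, and $0$ otherwise. In each copy this is wrong only at the $d$ entries on the secret path, which are underestimated.
- At steps $1,\dots,j$, it equals $W/2+W/(2N)$ on prefixes of words in $\mathcal V$, and $W/2$ otherwise. The true value is the larger one exactly on prefixes of $v_i$. The number of overestimates per copy is
$$\sum_{h=1}^j\big(\lceil b/A^{j-h}\rceil-1\big)\le\sum_{h=1}^j\frac{b-1}{A^{j-h}}\le2(b-1).$$

The table does not depend on the secrets.

*The regret.* Each copy has $M=bN(A^d-1)\ge8$ possible secrets. Call an episode a *probe* if $w\ne w_0$. Call a copy *unresolved* while its secret has not been hit and it has received fewer than $M/2$ probes.

Given the observations, the secret of an unresolved copy is uniform over at least $M/2$ candidates. A probe there succeeds with probability at most $2/M\le1/4$, so its expected reward is at most $W/4$. The optimal value, averaged over the context, is $W/2+W/(2N)$. An episode in an unresolved copy therefore has expected regret at least

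$$\frac W{2N}+\frac W4\Pr(\text{probe}).$$

All other episodes have nonnegative regret.

Let $\nu_i$ count the probes made in copy $i$ while it is unresolved. If $\mathbb E\nu_i\ge M/8$, this copy contributes at least $WM/32$.

Suppose instead that $\mathbb E\nu_i<M/8$. The probability that one of these probes succeeds is at most $2\mathbb E\nu_i/M<1/4$. By Markov's inequality, $\Pr(\nu_i\ge M/2)<1/4$. So, before each episode, the copy is unresolved with probability at least $1/2$. It is then selected independently with probability $1/c$, and it contributes at least $WK/(4cN)$ in total.

Summing over copies and using $M\ge bNA^d/2$,

$$\mathbb E\,\mathrm{Regret}(K)\ge W\min\Big\{\frac{NbcA^d}{64},\ \frac K{4N}\Big\}.$$

Since $8\sqrt{K/(bcA^d)}\le N\le16\max\{1,\sqrt{K/(bcA^d)}\}$, this is at least the claimed bound. The bound holds on average over the secrets, so it holds for some fixed choice of them. ∎

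*Proof of Corollary 4.* Let $d=\min\{m,H\}$. We use the inequality $H-i+1\ge H/i$, valid for $1\le i\le H$.

If $A^d>K$, the claimed rate is $T$, which is a trivial upper bound. For the lower bound, take the least $d'\ge1$ with $A^{d'}>K$. Then $d'\le\min\{d,1+\log_2K\}$. Theorem 3 with $b=c=1$ and depth $d'$ gives $T/(64d')$.

Now suppose $A^d\le K$, so that $d\le\log_2K$ and $A\le K$. For the upper bound, take $p=1/(2T)$. If $m\le H$, apply Theorem 1 with $u=d=m$. Its extra factor $m\sqrt{m+1}$ is polylogarithmic in $K$. If $m>H$, apply Theorem 2 with $J=[H]$. In either case the regret is also at most $T$.

For the lower bound, Theorem 3 with $b=1$ and $c=\lfloor m/d\rfloor\ge m/(2d)$ gives

$$\frac H{64d}\min\Big\{K,\sqrt{mA^dK/(2d)}\Big\}.$$

It remains to obtain $\epsilon T$, which is a standard misspecification argument. Take $2K$ states, and make all initial states and transitions uniform. At each pair $(x,h)$, one independent uniformly random action has reward $\epsilon$, and the others have reward $0$. The table $\widetilde Q_h\equiv\epsilon(H-h+1)$ is within $\epsilon$ of $Q^*$ everywhere. At each step the current pair is new with probability at least $1/2$, and the agent then misses the rewarding action with probability at least $1/2$. The expected regret is at least $\epsilon T/4$. Taking the larger of the two lower bounds finishes the proof. ∎

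## 6 Discussion and Future Work

We determined, up to logarithmic factors, the minimax regret of reusing a $Q$-function with $m$ arbitrary errors. Independence of the state space needs neither optimism nor knowledge of where the errors are. Independence of the action space is lost as soon as one unknown entry may be underestimated. The results are theoretical, and we report no experiments.

Several questions remain.

1. **Few underestimates and many overestimates.** Suppose $m$ entries are wrong, at most $u$ of them are underestimates, $1\le u\le m$, and $H\ge2(u+\log_Am)$. Theorem 3 with $c=1$, $d=u$ and $b=1+\lfloor(m-u)/2\rfloor$ gives the lower bound $\Omega(\min\{T,\sqrt{mA^uHT/u}\})$. Theorem 1 matches this only up to logarithms and a factor $\min\{m,H\}$. We have not removed that factor for this finer class.

2. **Small state spaces.** Corollary 4 takes the worst case over all finite state spaces. For small $S$, learning from scratch can be better, and the exact interpolation between the two rates is open.

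3. **Prior knowledge and computation.** Algorithm 1 needs the bounds $u$ and $d$, and its running time is polynomial only for fixed $u$. It would be useful to achieve time polynomial in $u$, $A^d$ and $T$.

4. **Sparse changes to the model.** We count errors in the table. One changed transition late in an episode can alter many earlier $Q$-values. Exploiting that kind of sparsity may require transferring more than a $Q$-function.
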